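\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{nosep,label=(\roman*)}

\newcommand{\RR}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\ee}{\mathrm e}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\prox}{prox}

\title{Two Moduli but Not Three: Linear Rates of Stationary First-Order Methods when the Strong Convexity Modulus Is Unknown}
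\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine, up to absolute constants, the linear rates that a stationary first-order method can attain when the smoothness constant $L$ is known and the strong convexity modulus $\mu$ is not.
Stationary means linear, with time-invariant scalar coefficients and one proximal gradient evaluation per iteration. The memory is arbitrary.
Let $\sigma=\mu/L$ and let $\ee^{-r(\sigma)}$ be the worst case asymptotic contraction factor.
For every such method there are $0\le a\le\omega\le1$ such that, already on quadratics,
\[
r(\sigma)\lesssim\min\left\{\sigma/a,\ a+\sigma/\omega,\ \omega\log(\ee+\sigma/\omega^2)\right\}\quad\text{for all }\sigma\le1/2.
\]
Conversely, explicit momentum methods attain each of these profiles on convex composite problems with quadratic growth around a unique minimizer.
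Thus a stationary method can be accelerated at any two prescribed moduli, and one more stored vector than in Nesterov's method suffices. No stationary method is accelerated at three widely separated moduli.
If $\mu\le L/2$ is known up to a large factor $R$, the least possible slowdown in this class has order $R^{1/8}/(\log R)^{1/4}$. Nesterov's constant momentum loses $R^{1/4}$ on sufficiently ill-conditioned ranges.
For smooth problems we attain half of the triple momentum exponent at both moduli. For quadratics we attain half of the optimal exponent at both, and this fraction is sharp.
\end{abstract}

\section{Introduction}

We consider the minimization of $F=f+g$ over $\RR^d$, where $f$ is convex and $L$-smooth and $g$ is proper, closed and convex.
We scale $F$ so that $L=1$. A strong convexity modulus $\mu$ then becomes $\sigma=\mu/L$.
With $T(y):=\prox_g(y-\nabla f(y))$, Nesterov's constant momentum method is
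\begin{equation}\label{eq:nesterov}
y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=T(y_k).
\end{equation}
The classical choice of $\beta$ requires $\sigma$, which is seldom available.
For this reason Li and Wang \cite{LW} analyzed \eqref{eq:nesterov} for every $\beta\in(0,1)$.
With $a=1-\beta$, their contraction factor is $1-\Theta(N_a(\sigma))$, where
\begin{equation}\label{eq:N}
N_a(\sigma):=\min\{a,\sigma/a\}.
\end{equation}
This has the accelerated order $\sqrt\sigma$ only when $\sigma$ is comparable to $a^2$.

We ask whether this sensitivity belongs to the recursion \eqref{eq:nesterov} or to every method with constant coefficients.
More precisely, which functions of $\sigma$ can one such method guarantee as its convergence exponent?
Up to absolute constants and for $\sigma\le1/2$, they are exactly the functions that lie below one of the profiles
\begin{equation}\label{eq:Phi}
\Phi_{a,\omega}(\sigma):=\min\left\{\frac\sigma a,\ a+\frac\sigma\omega,\ \omega\log\Big(\ee+\frac{\sigma}{\omega^2}\Big)\right\},
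\qquad \omega\in(0,1],\ a\in[0,\omega].
\end{equation}
Such a profile has the order $\sqrt\sigma$ at two freely chosen places, $\sigma=a^2$ and $\sigma=\omega^2$.

Apart from the logarithm, the gain over \eqref{eq:nesterov} needs one more vector.
For $b\in(0,1/4]$ and $a\in[0,b]$, start from $x_{-1}=x_0$ and $p_0=0$ and iterate
\begin{equation}\label{eq:three}
\begin{aligned}
y_k&=x_k+(1-a-b)(x_k-x_{k-1})+bp_k,\qquad x_{k+1}=T(y_k),\\
p_{k+1}&=(1-b)p_k+b(x_k-x_{k-1}).
\end{aligned}
\end{equation}
The vector $p_k$ is an average of past velocities.
A fast oscillation averages out and meets the friction $a+b$.
A slow motion has $p_k\approx x_k-x_{k-1}$ and meets only the friction $a$.
We prove that the exponent of \eqref{eq:three} is at least a constant times $N_a(\sigma)+N_b(\sigma)$.
The method never restarts and never compares function values.

\subsection{Notations}
The letters $c,C$ denote positive absolute constants whose values may change.
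We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.
Logarithms are natural unless a base is shown.
We set $\sigma/0=+\infty$, so that $N_0=0$.
We also write $q(\sigma):=(1-\sqrt\sigma)/(1+\sqrt\sigma)$.

\subsection{Literature reviews}
For a known modulus the theory is essentially complete.
The heavy ball method \cite{Polyak} has the optimal factor $q(\sigma)$ on quadratics.
The triple momentum method \cite{VFL} has the factor $1-\sqrt\sigma$ on smooth strongly convex functions, which matches the dimension-free lower bound of Drori and Taylor \cite{DT}.
Longer memory therefore gives no gain.
Pokutta and Stellato \cite{PS} recently found the exact worst case rate of Nesterov's method with its standard parameters.
Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} identified an asymptotically optimal tuning for a given $\sigma$.

For an unknown modulus, restart schemes recover acceleration up to constant or logarithmic factors \cite{RdA,Aujol}.
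They change their coefficients over time or test their iterates, and our lower bounds do not apply to them.
Stationary methods were studied as a class by Arjevani, Shalev-Shwartz and Shamir \cite{ASS}.
Arjevani and Shamir \cite{AS} and Arjevani \cite{Arjevani} showed that such methods cannot be accelerated uniformly in an unknown $\sigma$.
These results, together with the analysis of \eqref{eq:nesterov} in \cite{LW}, are the closest to ours.
They do not determine at how many moduli acceleration is possible, or what is lost on a given range of moduli.

Our tools have several sources.
The reduction of a rate bound to the Schwarz lemma is the gain margin technique of Tannenbaum \cite{Tannenbaum}, which Ugrinovskii et al.\ \cite{UPS} applied to optimization.
Our treatment of smooth functions in Section \ref{sec:constants} follows the multiplier analysis of Lessard et al.\ \cite{LRP} and the synthesis viewpoint of Scherer and Ebenbauer \cite{SE}.
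The factor $\sqrt{q(\sigma)}$ in Theorem \ref{thm:quad} was found by Wu et al.\ \cite{Wu} as the best rate of a method that tracks a linearly moving minimizer.
Their double integrator condition is the limiting case $\sigma_1=0$ of our problem.

Extrapolation from several past steps goes back to Polyak \cite{Polyak}; see \cite{LFP} for a proximal version.
Aggregated momentum \cite{Lucas} combines several momentum parameters to damp oscillations.
Friction with memory is used in molecular dynamics to damp a wide band of frequencies \cite{CBP}.
The mechanical analogue of \eqref{eq:three} is the viscous Lanchester damper \cite{DenHartog}.
We know of no earlier proof of acceleration at two arbitrary moduli by a stationary method.

\subsection{Our contributions}
\begin{enumerate}
\item Theorem \ref{thm:lower} bounds the exponent of every stationary method by a constant times some $\Phi_{a,\omega}$ on $(0,1/2]$. It uses only one-dimensional quadratics and allows infinite memory.
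Theorem \ref{thm:attain} attains every $\Phi_{a,\omega}$, up to a constant, on convex composite problems with quadratic growth around a unique minimizer.
This characterization is our main result.
\item Theorem \ref{thm:two} and Corollary \ref{cor:three} show that stationary acceleration is possible at two moduli and impossible at three widely separated ones.
Corollary \ref{cor:loss} gives the order of the optimal loss on every interval in $(0,1/2]$.
\item For two moduli and $g=0$, Theorem \ref{thm:smooth} gives half of the triple momentum exponent at both.
Theorem \ref{thm:quad} shows that on quadratics the best fraction of the optimal exponent that is valid for all pairs is exactly $1/2$.
\end{enumerate}

\medskip\noindent\textbf{Outline.}
Section \ref{sec:prelim} fixes the model.
Section \ref{sec:aux} proves an energy estimate for momentum with memory and a function-theoretic estimate for general methods.
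Section \ref{sec:main} derives the characterization, and Section \ref{sec:constants} treats explicit constants.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problems, methods and exponents}

\begin{assumption}[Problem classes]\label{ass:problem}
The function $f:\RR^d\to\RR$ is convex with a $1$-Lipschitz gradient, $g$ is proper, closed and convex, and $F=f+g$ has a minimizer $\bar x$.
For $\sigma\in(0,1]$ we use three classes $\cQ_\sigma\subset\cS_\sigma\subset\cC_\sigma$ of such problems.
\begin{enumerate}
\item $\cQ_\sigma$: $d=1$, $g=0$ and $f(x)=\lambda x^2/2$ with $\lambda\in[\sigma,1]$.
\item $\cS_\sigma$: $g=0$ and $f$ is $\sigma$-strongly convex.
\item $\cC_\sigma$: $F(x)-F(\bar x)\ge\frac\sigma2\norm{x-\bar x}^2$ for all $x$.
\end{enumerate}
\end{assumption}

The class $\cC_\sigma$ contains the strongly convex composite problems of \cite{LW}.
We write $G(y):=y-T(y)$, which equals $\nabla f(y)$ when $g=0$.

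\begin{definition}[Stationary method]\label{def:method}
A stationary method is a real sequence $(h_j)_{j\ge1}$. From a starting point $y_0$ it generates
\[
y_k=y_0-\sum_{j=1}^kh_j\,G(y_{k-j}).
\]
Its transfer function is the formal power series $H(\zeta):=\sum_{j\ge1}h_j\zeta^j$.
\end{definition}

This covers every linear recursion with constant scalar coefficients that evaluates $G$ once per step and starts at rest.
Examples are \eqref{eq:nesterov}, \eqref{eq:three}, and the heavy ball and triple momentum methods.
If $H$ is rational of degree $m$, the method can be run with $m$ stored vectors.

\begin{definition}[Exponent]
For a stationary method and $\mathcal P\in\{\cQ,\cS,\cC\}$ we set
\[
r^{\mathcal P}(\sigma):=\max\Big\{0,\ \inf\ \liminf_{k\to\infty}\ -\frac1k\log\norm{y_k-\bar x}\Big\},
\]
where the infimum runs over all problems in $\mathcal P_\sigma$ and all starting points.
\end{definition}

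Clearly $r^{\cC}\le r^{\cS}\le r^{\cQ}$.

\subsection{Three facts and an elementary lemma}

\begin{fact}[Proximal gradient inequality {\cite[Theorem 10.16]{Beck}}]\label{fact:pg}
Under Assumption \ref{ass:problem}, all $y,z\in\RR^d$ satisfy
\[
2F(T(y))+\norm{z-T(y)}^2\le2F(z)+\norm{z-y}^2.
\]
\end{fact}

\begin{fact}[Landau's lemma {\cite[\S3.9, Lemma $\alpha$]{Titchmarsh}}]\label{fact:landau}
Let $Q$ be holomorphic on the disc $|s-s_0|\le4\varrho$, and let $|Q|<\ee^M|Q(s_0)|$ there, with $M>1$.
Let $s_i$ be the zeros of $Q$ in $|s-s_0|\le2\varrho$, listed with multiplicity. Then
\[
\Big|\frac{Q'(s)}{Q(s)}-\sum_i\frac1{s-s_i}\Big|\lesssim\frac M\varrho\qquad\text{for }|s-s_0|\le\varrho.
\]
\end{fact}

\begin{fact}[Weighted off-by-one inequality {\cite[Lemma 10]{LRP}}]\label{fact:iqc}
Let $f\in\cS_\sigma$ with $\sigma<1$, and let $(y_k)_{k\ge0}$ be any sequence.
Put $u_k=\nabla f(y_k)-\sigma(y_k-\bar x)$, $w_k=y_k-\bar x-\nabla f(y_k)$ and $w_{-1}=0$.
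If $0<\rho\le\hat\rho\le1$, then
\[
\sum_{k=0}^n\hat\rho^{-2k}\ip{u_k}{w_k-\rho^2w_{k-1}}\ge0\qquad\text{for all }n\ge0.
\]
\end{fact}

\begin{lemma}[Shape of the profiles]\label{lem:shape}
The quantity $\omega\sigma^{-1/2}\log(\ee+\sigma/\omega^2)$ increases in $\omega$ and decreases in $\sigma$.
If $\sigma\le\omega^2$ then $\Phi_{a,\omega}(\sigma)\le N_a(\sigma)+N_\omega(\sigma)$.
For all $\sigma$ we have $\Phi_{a,\omega}(\sigma)\le2\sqrt\sigma$.
\end{lemma}
\begin{proof}
The derivative of $z\mapsto z\log(\ee+z^{-2})$ is $\log(\ee+x)-2x/(\ee+x)$ with $x=z^{-2}$.
Its minimum is $\log2$, attained at $x=\ee$. This proves the first claim.
The second follows from $\min\{\sigma/a,a+\sigma/\omega\}\le N_a(\sigma)+\sigma/\omega$.
The third follows from the second if $\sigma\le\omega^2$, and from the first otherwise.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

\subsection{Momentum with memory}

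In this subsection the problem belongs to $\cC_\sigma$.

\begin{assumption}[Momentum kernel]\label{ass:kernel}
The numbers $\beta_j\ge0$ for $j\ge0$, their tails $B_i:=\sum_{j\ge i}\beta_j$, and the integer $\ell\ge1$ satisfy
\[
\beta_0\ge\tfrac12,\qquad\delta:=1-B_0\ge0,\qquad\sum_{j\ge1}B_j\le1,\qquad\sum_{j\ge i}B_j\le\ell B_i\quad(i\ge1).
\]
\end{assumption}

We call $\delta$ the friction. The last condition holds whenever $\beta_j=0$ for all $j>\ell$.

\begin{definition}[Kernel method with errors]\label{def:kernel}
Let $x_k=x_0$ for $k<0$ and $v_k:=x_k-x_{k-1}$. Given errors $d_k\in\RR^d$ with $d_0=0$, we iterate for $k\ge0$
\[
m_k=\sum_{j\ge0}\beta_jv_{k-j},\qquad y_k=x_k+m_k+d_k,\qquad x_{k+1}=T(y_k).
\]
\end{definition}

Without errors this is a stationary method, because $x_{k+1}=y_k-G(y_k)$.
We write $e_k:=x_k-\bar x$ and $\Delta_k:=F(x_k)-F(\bar x)$. For $k\ge1$ we define
\begin{align*}
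K_k&:=\norm{v_k}^2+\sum_{j\ge1}B_j\norm{v_{k-j}}^2,&E_k&:=2\Delta_k+K_k,\\
P_k&:=v_k+\sum_{j\ge1}B_jv_{k-j},&D_k&:=\delta\norm{v_k}^2+\frac12\sum_{j\ge1}\beta_j\norm{v_k-v_{k-j}}^2.
\end{align*}
Quadratic growth and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
\sigma\norm{e_k}^2\le E_k,\qquad\norm{m_k}^2\le K_k,\qquad\norm{P_k}\le\norm{v_k}+\sum_{j\ge1}B_j\norm{v_{k-j}}\le\sqrt{2K_k}.
\end{equation}

\begin{lemma}[Energy inequality]\label{lem:energy}
Under Assumption \ref{ass:kernel}, the iterates of Definition \ref{def:kernel} satisfy $E_1\le5\norm{e_0}^2$ and
\[
E_{k+1}+D_k\le\big(\sqrt{E_k}+\norm{d_k}\big)^2\qquad(k\ge1).
\]
\end{lemma}
\begin{proof}
Fact \ref{fact:pg} with $z=\bar x$ gives $2\Delta_1+\norm{e_1}^2\le\norm{e_0}^2$. Hence $\norm{v_1}\le2\norm{e_0}$ and $E_1\le5\norm{e_0}^2$.
For $k\ge1$,
\begin{align*}
E_{k+1}&\underset{(1)}=2\Delta_{k+1}+\norm{v_{k+1}}^2+K_k-\delta\norm{v_k}^2-\sum_{j\ge0}\beta_j\norm{v_{k-j}}^2\\
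&\underset{(2)}\le E_k+\norm{m_k+d_k}^2-\delta\norm{v_k}^2-\sum_{j\ge0}\beta_j\norm{v_{k-j}}^2\\
&\underset{(3)}\le E_k-D_k+2\norm{m_k}\norm{d_k}+\norm{d_k}^2.
\end{align*}
At (1) we used $B_1=1-\delta-\beta_0$ and $B_{j+1}=B_j-\beta_j$.
At (2) we used Fact \ref{fact:pg} with $z=x_k$.
At (3) we used $B_0\le1$, $\beta_0\ge1/2$, and the terms with $i=0$ in the identity
\[
B_0\sum_{j\ge0}\beta_j\norm{v_{k-j}}^2-\norm{m_k}^2=\sum_{i<j}\beta_i\beta_j\norm{v_{k-i}-v_{k-j}}^2.
\]
The claim now follows from \eqref{eq:basic}.
\end{proof}

The next lemma gives two mechanisms of contraction. The first is friction. The second is the dissipation caused by changes of velocity.

\begin{lemma}[Contraction over a window]\label{lem:window}
There is an absolute constant $C_0\ge1$ with the following property.
Let Assumption \ref{ass:kernel} hold, and let the integer $t$ satisfy one of these conditions:
\begin{enumerate}
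\item $\delta>0$ and $t\ge C_0(\ell+1/\delta+\delta/\sigma)$;
\item $\delta\le2/\ell$, $\beta_j\ge1/(12\ell^2)$ for $1\le j\le\ell$, and $t\ge C_0(\ell+1/(\ell\sigma))$.
\end{enumerate}
Then for every $k_0\ge1$, with $I=\{k_0,\dots,k_0+t-1\}$,
\[
\sqrt{E_{k_0+t}}\le\frac14\sqrt{E_{k_0}}+2\sum_{k\in I}\norm{d_k}.
\]
\end{lemma}
\begin{proof}
Put $\bar E:=(\sqrt{E_{k_0}}+\sum_I\norm{d_k})^2$ and $V:=\sum_I\norm{v_k}^2$.
Induction on Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:budget}
E_k\le\bar E\quad(k_0\le k\le k_0+t),\qquad\delta V\le\sum_ID_k\le\bar E.
\end{equation}

\emph{Step 1: the energy is controlled by $V$.}
In $\sum_IK_k$, a velocity with index in $I$ has total weight at most $2$.
The velocity $v_{k_0-i}$ with $i\ge1$ has weight at most $\sum_{j\ge i}B_j\le\ell B_i$. Therefore
\begin{equation}\label{eq:sumK}
\sum_IK_k\le2V+\ell\bar E.
\end{equation}
The definition of $P_k$ gives $m_k-v_{k+1}=P_k-P_{k+1}-\delta v_k$. By Fact \ref{fact:pg} with $z=\bar x$,
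\begin{align*}
2\Delta_{k+1}&\le\norm{e_k+m_k+d_k}^2-\norm{e_k+v_{k+1}}^2\\
&\le\norm{m_k+d_k}^2+2\ip{e_k}{P_k-P_{k+1}+d_k-\delta v_k}\\
&=\norm{m_k+d_k}^2+2\ip{e_k}{P_k}-2\ip{e_{k+1}}{P_{k+1}}+2\ip{v_{k+1}}{P_{k+1}}+2\ip{e_k}{d_k-\delta v_k}.
\end{align*}
We sum over $I$ and use \eqref{eq:basic} and \eqref{eq:budget}.
The first and fourth terms contribute $O(\sum_IK_k+\bar E)$.
The telescoping terms and the terms $\ip{e_k}{d_k}$ contribute $O(\bar E/\sqrt\sigma)$.
Finally, $\delta\sum_I\norm{e_k}\norm{v_k}\le\bar E\sqrt{t\delta/\sigma}$.
Together with \eqref{eq:sumK} this yields
\begin{equation}\label{eq:sumE}
\sum_IE_k\lesssim V+\bar E\Big(\ell+\sigma^{-1/2}+\sqrt{t\delta/\sigma}\Big).
\end{equation}

\emph{Step 2: a bound on $V$.}
In case (i) we use $V\le\bar E/\delta$.
In case (ii) we put
\[
z_k:=\sum_{j=1}^\ell(e_k-e_{k-j})=\sum_{i=0}^{\ell-1}(\ell-i)v_{k-i},\qquad S_k:=\sum_{j=1}^\ell\norm{v_k-v_{k-j}}.
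\]
Then $\norm{z_k-z_{k-1}}\le S_k$ and $S_k^2\le24\ell^3D_k$.
Since $B_i\ge(\ell-i)/(12\ell^2)$, the bound \eqref{eq:basic} gives $\norm{z_k}\le12\ell^2\sqrt{2K_k}$.
Moreover,
\begin{align*}
\frac{\ell^2}4\norm{v_k}^2-S_k^2&\le\frac{\ell^2}2\norm{v_k}^2-\ell\norm{v_k}S_k\le\ip{v_k}{z_k}\\
&\le\ip{e_k}{z_k}-\ip{e_{k-1}}{z_{k-1}}+\norm{e_{k-1}}S_k.
\end{align*}
We sum over $I\setminus\{k_0\}$, divide by $\ell^2/4$, and add $\norm{v_{k_0}}^2\le\bar E$. By \eqref{eq:basic} and \eqref{eq:budget},
\[
V\lesssim\bar E\Big(\ell+\sigma^{-1/2}+\sqrt{t/(\ell\sigma)}\Big).
\]

\emph{Step 3: conclusion.}
We have $\sigma^{-1/2}\le1/\delta+\delta/\sigma$ and $\sigma^{-1/2}\le\ell+1/(\ell\sigma)$.
In both cases \eqref{eq:sumE} therefore gives $\sum_IE_k\lesssim t\bar E/\sqrt{C_0}$.
For $C_0$ large enough, some $k\in I$ has $E_k\le\bar E/16$.
Lemma \ref{lem:energy} then gives $\sqrt{E_{k_0+t}}\le\frac14\sqrt{\bar E}+\sum_I\norm{d_k}$, which proves the claim.
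\end{proof}

\begin{remark}\label{rem:window}
Without errors $E_k$ is nonincreasing, so Lemma \ref{lem:window} gives $E_k\lesssim\ee^{-k/t}\norm{e_0}^2$ for $k\ge1$.
By \eqref{eq:basic}, $\norm{y_k-\bar x}^2$ decays with the same exponent.
\end{remark}

\subsection{The symbol of a stationary method}\label{ssec:symbol}

In this subsection we fix a stationary method and write $r:=r^{\cQ}$.
Its symbol is $\phi:=-1/H$.

\begin{lemma}[Omitted values]\label{lem:omit}
Let $\sigma\in(0,1)$ and $r(\sigma)>0$.
Then $\phi$ extends meromorphically to $|\zeta|<\ee^{r(\sigma)}$, vanishes at $1$, and takes no value in $[\sigma,1]$.
On this disc there is a holomorphic function $p$ with $\re p>0$ such that, with $W:=(1-p)/(1+p)$,
\begin{equation}\label{eq:W}
\sigma-\phi=\frac{(1-\sigma)p^2}{1-p^2}=\frac{(1-\sigma)(1-W)^2}{4W},\qquad p(1)=\sqrt\sigma,\qquad|W(\zeta)|\le\ee^{-r(\sigma)}|\zeta|.
\end{equation}
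In particular $r(\sigma)\le\log(1/q(\sigma))$.
\end{lemma}
\begin{proof}
Run the method on $\lambda x^2/2$ with $\lambda\in[\sigma,1]$ and $y_0=1$.
The series $Y_\lambda(\zeta)=\sum_ky_k\zeta^k$ converges on the disc, and as formal series
\begin{equation}\label{eq:Y}
(1-\zeta)\big(1+\lambda H(\zeta)\big)Y_\lambda(\zeta)=1.
\end{equation}
Hence $H$ converges near $0$ and extends meromorphically to the disc.
It has a pole at $1$, and $1+\lambda H$ has no zero. This proves the first claim.

It follows that $(\sigma-\phi)/(1-\phi)$ is holomorphic and omits $(-\infty,0]$.
Let $p$ be its principal square root.
Since $H(0)=0$, we have $p(0)=1$ and $W(0)=0$.
As $|W|<1$, the Schwarz lemma gives the bound on $W$.
The last claim follows from $W(1)=q(\sigma)$.
\end{proof}

The extensions for different $\sigma$ agree. If $r$ is positive somewhere in $(0,1)$, we may therefore define
\[
\chi(s):=\phi(\ee^{-s}),\qquad a_0:=|\phi'(1)|=|\chi'(0)|.
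\]

\begin{lemma}[Size of the symbol]\label{lem:size}
Let $\sigma\le1/2$ and $r(\sigma)>0$. Then the following hold.
\begin{enumerate}
\item $|\sigma-\chi(s)|\ge s^2/8$ for all real $s>0$.
\item $\chi$ is holomorphic and $|\chi|\le4\sigma$ on $|s|\le r(\sigma)/11$.
\item $r(\sigma)\le3\sqrt\sigma$ and $r(\sigma)\le44\sigma/a_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $|W(\ee^{-s})|\le\ee^{-s}$, so \eqref{eq:W} gives $|\sigma-\chi(s)|\ge(1-\sigma)\sinh^2(s/2)$.

(ii) The function $p(\ee^{-s})$ has positive real part on $|s|<r(\sigma)$ and equals $\sqrt\sigma$ at $0$.
By the Schwarz lemma its modulus is at most $\sqrt\sigma\,(r(\sigma)+|s|)/(r(\sigma)-|s|)$, which is at most $1.2\sqrt\sigma$ on the stated disc.
Thus $|p|^2\le0.72$ there, and \eqref{eq:W} gives $|\sigma-\chi|\le1.44\sigma(1-\sigma)/(1-1.44\sigma)\le3\sigma$.

(iii) We have $\log(1/q(\sigma))\le3\sqrt\sigma$ for $\sigma\le1/2$. The second bound is Cauchy's estimate applied to (ii).
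\end{proof}

The next proposition couples different moduli. It shows that fast convergence at one modulus $\tau$ limits the exponent at all smaller moduli.

\begin{proposition}[Coupling of two moduli]\label{prop:coupling}
Let $\sigma,\tau\le1/2$ with $r(\sigma)>0$ and $r(\tau)>0$. Then
\[
r(\sigma)\lesssim a_0+\frac\sigma{r(\tau)}\log\Big(\ee+\frac\tau{r(\tau)^2}\Big).
\]
\end{proposition}
\begin{proof}
Put $\varrho:=r(\tau)/55$ and $s_*:=5\sqrt\sigma$.
If $s_*>\varrho$, then $r(\sigma)\le3\sqrt\sigma\le15\sigma/\varrho$ and we are done.
So assume $s_*\le\varrho$. Then $\sigma\le\varrho^2\le\tau$.

Let $Q:=\sigma-\chi$.
Lemma \ref{lem:size}(ii) at $\tau$ shows that $Q$ is holomorphic with $|Q|\le5\tau$ on $|s-\varrho|\le4\varrho$.
Lemma \ref{lem:size}(i) at $\sigma$ gives $|Q(\varrho)|\ge\varrho^2/8$.
We apply Fact \ref{fact:landau} with $s_0=\varrho$ and $M=1+\log(40\tau/\varrho^2)$.
It provides finitely many zeros $s_i$ of $Q$ such that
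\begin{equation}\label{eq:logder}
\Big|\frac{Q'(s)}{Q(s)}-\sum_i\frac1{s-s_i}\Big|\le\eta\quad(0\le s\le s_*),\qquad
\eta\lesssim\frac1{r(\tau)}\log\Big(\ee+\frac\tau{r(\tau)^2}\Big).
\end{equation}
By Lemma \ref{lem:omit}, every zero satisfies $\re s_i\le-r(\sigma)$.
Since $Q(0)=\sigma$, taking real parts in \eqref{eq:logder} at $s=0$ gives
\[
Z:=\sum_i\frac{|\re s_i|}{|s_i|^2}\le\frac{a_0}\sigma+\eta.
\]
On the other hand,
\begin{align*}
1\underset{(1)}\le\log\frac{|Q(s_*)|}{Q(0)}
&\underset{(2)}\le\sum_i\log\Big|1-\frac{s_*}{s_i}\Big|+\eta s_*\\
&\underset{(3)}\le\Big(s_*+\frac{s_*^2}{2r(\sigma)}\Big)Z+\eta s_*
\underset{(4)}\le\frac\sigma{r(\sigma)}(28Z+15\eta).
\end{align*}
At (1) we used Lemma \ref{lem:size}(i) and $25/8>\ee$.
At (2) we integrated \eqref{eq:logder}.
At (3) we used $\log x\le(x^2-1)/2$ and $|\re s_i|\ge r(\sigma)$.
At (4) we used $\sqrt\sigma\le3\sigma/r(\sigma)$.
Hence $r(\sigma)\le28a_0+43\sigma\eta$.
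\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Every stationary method lies below a profile}

\begin{theorem}[Limit on all stationary methods]\label{thm:lower}
For every stationary method there are $\omega\in(0,1]$ and $a\in[0,\omega]$ such that
\[
r^{\cQ}(\sigma)\le C\,\Phi_{a,\omega}(\sigma)\qquad\text{for all }\sigma\in(0,1/2],
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Write $r=r^{\cQ}$. We may assume that $r$ is positive somewhere in $(0,1/2]$. Define
\[
\omega_0:=\sup\Big\{\frac{r(\tau)}{\log(\ee+\tau/r(\tau)^2)}:\ \tau\le\tfrac12,\ r(\tau)>0\Big\},\qquad\omega:=\frac{\omega_0}3,\qquad a:=\min\{a_0,\omega\}.
\]
Lemma \ref{lem:size}(iii) gives $\omega\le1$.
Fix $\sigma\le1/2$ with $r(\sigma)>0$. We compare $r(\sigma)$ with the three terms of \eqref{eq:Phi}.

First, $r(\sigma)\le44\sigma/a_0\le44\sigma/a$.

Second, optimizing Proposition \ref{prop:coupling} over $\tau$ gives $r(\sigma)\lesssim a_0+\sigma/\omega$.
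This is the required bound if $a=a_0$.
If $a=\omega$, the first bound already gives $r(\sigma)\le44\sigma/\omega$.

Third, if $r(\sigma)\ge\omega$, the definition of $\omega_0$ gives $r(\sigma)\le3\omega\log(\ee+\sigma/\omega^2)$.
If $r(\sigma)<\omega$, this inequality is trivial.
\end{proof}

\subsection{Every profile is attained on composite problems}

We start with the method \eqref{eq:three}.

\begin{theorem}[Acceleration at two moduli]\label{thm:two}
Let $b\in(0,1/4]$ and $a\in[0,b]$.
For every $\sigma\in(0,1]$ and every problem in $\cC_\sigma$, the iterates of \eqref{eq:three} satisfy
\[
F(x_k)-F(\bar x)\le C\exp\big(-ck\,[N_a(\sigma)+N_b(\sigma)]\big)\norm{x_0-\bar x}^2\qquad(k\ge1),
\]
and $r^{\cC}\gtrsim N_a+N_b$.
In particular, for $0<\sigma_1\le\sigma_2\le1$, the choice $a=\sqrt{\sigma_1}/4$, $b=\sqrt{\sigma_2}/4$ gives $r^{\cC}(\sigma_i)\gtrsim\sqrt{\sigma_i}$ for $i=1,2$.
\end{theorem}
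\begin{proof}
The method is the kernel method without errors with $\beta_0=1-a-b$ and $\beta_j=b^2(1-b)^{j-1}$ for $j\ge1$.
Here $B_j=b(1-b)^{j-1}$ for $j\ge1$, so Assumption \ref{ass:kernel} holds with $\delta=a$ and $\ell=\lceil1/b\rceil\le2/b$.

If $a>0$, Lemma \ref{lem:window}(i) applies with $t\asymp1/a+a/\sigma\asymp1/N_a(\sigma)$.
Also $\delta\le2/\ell$, and $\beta_j\ge b^2(1-b)^{1/b}\ge1/(4\ell^2)$ for $1\le j\le\ell$.
So Lemma \ref{lem:window}(ii) applies with $t\asymp1/N_b(\sigma)$.
We take the shorter window and use Remark \ref{rem:window}.
\end{proof}

The logarithm in \eqref{eq:Phi} is attained by a kernel of finite length with a power law tail.
For $\omega\in(0,1]$ and $a\in[0,\omega]$ we set $n:=\lceil1/\omega\rceil$ and
\begin{equation}\label{eq:power}
\beta_j:=\frac1{12\sqrt n\,j^{3/2}}\quad(1\le j\le n),\qquad\beta_j:=0\quad(j>n),\qquad\beta_0:=1-\frac a4-\sum_{j=1}^n\beta_j.
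\end{equation}

\begin{theorem}[Attainment of every profile]\label{thm:attain}
Run the kernel method \eqref{eq:power} without errors.
For every $\sigma\in(0,1]$ and every problem in $\cC_\sigma$,
\[
F(x_k)-F(\bar x)\le C\exp\big(-ck\,\Phi_{a,\omega}(\sigma)\big)\norm{x_0-\bar x}^2\qquad(k\ge1),
\]
and $r^{\cC}(\sigma)\gtrsim\Phi_{a,\omega}(\sigma)$.
\end{theorem}
\begin{proof}
We have $B_1\le1/4$ and $\sum_{j\ge1}B_j=\sum_jj\beta_j\le1/6$.
Thus Assumption \ref{ass:kernel} holds with $\delta=a/4$ and $\ell=n$, where $1/\omega\le n\le2/\omega$.
Put $\xi:=n\sqrt\sigma\le n$ and $u:=\frac12\log_2\xi$.
Fix an absolute constant $\xi_0$ such that
\begin{equation}\label{eq:xi}
u\ge2\quad\text{and}\quad300\,C_0u^2\le\sqrt\xi\qquad\text{whenever }\xi\ge\xi_0.
\end{equation}

\emph{Case 1: $\xi<\xi_0$.}
We have $\delta\le2/n$ and $\beta_j\ge1/(12n^2)$ for $1\le j\le n$.
As in the proof of Theorem \ref{thm:two}, Lemma \ref{lem:window} gives an exponent of order at least $N_a(\sigma)+N_\omega(\sigma)$.
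If $\sigma\le\omega^2$, this dominates $\Phi_{a,\omega}(\sigma)$ by Lemma \ref{lem:shape}.
Otherwise $\Phi_{a,\omega}(\sigma)\le\omega\log(\ee+\xi_0^2)\lesssim N_\omega(\sigma)$.

\emph{Case 2: $\xi\ge\xi_0$.}
We regard the old velocities as an error term.
From now on let $\ell:=\lceil n/u^2\rceil$. Since $u^2\le\xi\le n$, we have $n/u^2\le\ell\le2n/u^2\le n/2$.
The same iterates satisfy Definition \ref{def:kernel} with the truncated kernel $(\beta_0,\dots,\beta_\ell)$ and the errors
\[
d_k=\sum_{j=\ell+1}^n\beta_j(e_{k-j}-e_{k-j-1}).
\]
Below, $E_k$ and $\delta$ refer to the truncated kernel, which satisfies Assumption \ref{ass:kernel}.
As $\beta_j$ decreases, summation by parts gives
\begin{equation}\label{eq:abel}
\norm{d_k}\le2\beta_\ell\max_{k-n-1\le j\le k}\norm{e_j}.
\end{equation}
The friction is $\delta=a/4+\sum_{j=\ell+1}^n\beta_j$.
Keeping only $j\le2\ell$ for the lower bound, we find
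\[
\frac1{34\sqrt{n\ell}}\le\delta\le\frac1{\sqrt{n\ell}}.
\]
Hence $1/\delta\le49n/u$, $\delta/\sigma\le un/\xi^2\le n/u$ and $\ell\le n/u$.
So Lemma \ref{lem:window}(i) applies with $t:=\lceil51C_0n/u\rceil\le52C_0n/u$.
This window satisfies $(n+1)/t\le u$.
Since $\beta_\ell\le u^3/(12n^2)$ and $2^u=\sqrt\xi$, condition \eqref{eq:xi} gives
\begin{equation}\label{eq:small}
64\,t\beta_\ell2^u\le\sqrt\sigma.
\end{equation}

Let $A:=3\norm{e_0}$ and $k_i:=1+it$. We prove by induction on time that, for all $i\ge0$,
\begin{equation}\label{eq:induction}
\sqrt{E_{k_i}}\le2^{-i}A,\qquad\sqrt{E_k}\le2^{1-i}A\quad(k_i\le k<k_{i+1}).
\end{equation}
At time $1$ this is Lemma \ref{lem:energy}.
Suppose it holds up to a time $k\in[k_i,k_{i+1})$.
Then every $j\in[k_i-n-1,k]$ satisfies
\[
\sqrt\sigma\norm{e_j}\le2^{u+2-i}A.
\]
For $j\ge1$ this follows from \eqref{eq:basic}, since $j$ lies in a block of index at least $i-u-1$.
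If $j\le0$, then $i\le u$ and $e_j=e_0$, so the bound holds again.
By \eqref{eq:abel} and \eqref{eq:small}, each of $d_{k_i},\dots,d_k$ has norm at most $2^{-i}A/(8t)$.
Lemma \ref{lem:energy} now gives $\sqrt{E_{k+1}}\le\frac982^{-i}A$.
If $k+1=k_{i+1}$, Lemma \ref{lem:window} gives $\sqrt{E_{k+1}}\le(\frac14+\frac14)2^{-i}A$.
This proves \eqref{eq:induction}.

Therefore $E_k\lesssim4^{-k/t}\norm{e_0}^2$, and $\norm{y_k-\bar x}^2$ decays with the same exponent.
Finally,
\[
1/t\gtrsim u/n\gtrsim\omega\log(\ee+\xi^2)\ge\Phi_{a,\omega}(\sigma).\qedhere
\]
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:attain} prove the characterization announced in the introduction.
They also show that, up to a constant, any exponent function on $(0,1/2]$ that a stationary method attains on quadratics is attained by another one on all of $\cC_\sigma$.

\subsection{The price of an unknown modulus}

\begin{corollary}[No acceleration at three moduli]\label{cor:three}
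For every stationary method and all $0<\sigma_1\le\sigma_2\le\sigma_3\le1/2$,
\[
\min_{i=1,2,3}\frac{r^{\cQ}(\sigma_i)^2}{\sigma_i}\lesssim\sqrt{\frac{\sigma_1}{\sigma_2}}+\sqrt{\frac{\sigma_2}{\sigma_3}}\,\log\Big(\ee+\frac{\sigma_3}{\sigma_2}\Big).
\]
\end{corollary}
\begin{proof}
By Theorem \ref{thm:lower} it suffices to bound $\varepsilon^2$, where $\varepsilon:=\min_i\Phi_{a,\omega}(\sigma_i)/\sqrt{\sigma_i}\in(0,2]$.
At $\sigma_1$ we obtain $a\le\sqrt{\sigma_1}/\varepsilon$.
At $\sigma_2$ we obtain $\varepsilon\sqrt{\sigma_2}\le a+\sigma_2/\omega$.
So either $\varepsilon^2\le2\sqrt{\sigma_1/\sigma_2}$, or $\omega\le2\sqrt{\sigma_2}/\varepsilon$.
In the second case Lemma \ref{lem:shape} and $\varepsilon\le2$ give
\[
\varepsilon\sqrt{\sigma_3}\le\omega\log\Big(\ee+\frac{\sigma_3}{\omega^2}\Big)\le\frac{2\sqrt{\sigma_2}}\varepsilon\log\Big(\ee+\frac{\sigma_3}{\sigma_2}\Big).\qedhere
\]
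\end{proof}

Now suppose we only know that $\sigma\in[\sigma_-,\sigma_+]\subset(0,1/2]$, and put $R:=\sigma_+/\sigma_-$.
The loss of a method on the class $\mathcal P$ is
\[
\sup_{\sigma\in[\sigma_-,\sigma_+]}\frac{\sqrt\sigma}{r^{\mathcal P}(\sigma)}.
\]
It measures the asymptotic slowdown relative to an accelerated method that knows $\sigma$.

\begin{corollary}[Optimal loss]\label{cor:loss}
The following hold for each $\mathcal P\in\{\cQ,\cS,\cC\}$.
\begin{enumerate}
\item The infimum of the loss over all stationary methods is $\asymp R^{1/8}/(\log(\ee+R))^{1/4}$.
\item The method \eqref{eq:three} with suitable $a,b$ has loss $\lesssim R^{1/8}$.
\item If $\sigma_+\le R^{-1/2}$, then \eqref{eq:nesterov} has loss $\gtrsim R^{1/4}$ for every $\beta\in[0,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Put $J:=\sqrt R/\log(\ee+R)$, so the claimed order is $J^{1/4}$. Note that $J\gtrsim1$.
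If $J\le1$, the lower bound follows from $r^{\cQ}(\sigma)\le3\sqrt\sigma$.
Otherwise we apply Corollary \ref{cor:three} to $(\sigma_-,J\sigma_-,\sigma_+)$. Both terms on its right side are at most $J^{-1/2}$.

For the upper bound let $\Gamma:=\max\{1,J^{1/4}\}\le R^{1/8}$.
We use Theorem \ref{thm:attain} with $a=\Gamma\sqrt{\sigma_-}$ and $\omega=\Gamma^3\sqrt{\sigma_-}\le\sqrt{\sigma_+}$.
For $\sigma\in[\sigma_-,\sigma_+]$ we have $\sigma/a\ge\sqrt\sigma/\Gamma$ and $a+\sigma/\omega\ge2\sqrt\sigma/\Gamma$.
Since $\sigma_+/\omega^2\ge R^{1/4}$, Lemma \ref{lem:shape} gives
\[
\frac\omega{\sqrt\sigma}\log\Big(\ee+\frac\sigma{\omega^2}\Big)\ge\frac{\Gamma^3}{\sqrt R}\log(\ee+R^{1/4})\ge\frac{\Gamma^3}{4J}\ge\frac1{4\Gamma}.
\]

(ii) Use Theorem \ref{thm:two} with $a=R^{1/8}\sqrt{\sigma_-}/4$ and $b=R^{3/8}\sqrt{\sigma_-}/4$.
Then $N_a(\sigma)\gtrsim R^{-1/8}\sqrt\sigma$ on $[\sigma_-,\sqrt R\,\sigma_-]$, and $N_b$ satisfies the same bound on $[\sqrt R\,\sigma_-,\sigma_+]$.

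(iii) The symbol of \eqref{eq:nesterov} is $\phi(\zeta)=1-1/(\zeta(1+\beta-\beta\zeta))$, so $a_0=1-\beta$.
If $a_0\ge\frac12R^{1/4}\sqrt{\sigma_-}$, Lemma \ref{lem:size}(iii) at $\sigma_-$ proves the claim.
Otherwise $\beta\ge1/2$. The two solutions of $\phi=\sigma_+$ have product $1/(\beta(1-\sigma_+))$, so Lemma \ref{lem:omit} gives
\[
r^{\cQ}(\sigma_+)\le-\tfrac12\log\big(\beta(1-\sigma_+)\big)\le a_0+\sigma_+\le2R^{-1/4}\sqrt{\sigma_+}.\qedhere
\]
\end{proof}

\section{Explicit Constants for Two Moduli}\label{sec:constants}

We did not optimize the constants in Section \ref{sec:main}.
When $g=0$, the second modulus costs at most a factor of two in the exponent.
We design the methods through the next two lemmas, which are proved in Appendix \ref{app}.

\begin{lemma}[Design criterion]\label{lem:design}
Let $\rho\in(0,1)$. Let $X$ be a real rational function without poles in $|\zeta|<1/\rho$, with $X(0)=1$ and $X(1)=\sigma\in(0,1)$.
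Consider the stationary method with $H=(1-X)/(X-\sigma)$.
\begin{enumerate}
\item If $X$ omits $(-\infty,0]$ on this disc, then $r^{\cQ}(\sigma)\ge\log(1/\rho)$.
\item If $X(\zeta)/(1-\rho^2\zeta)$ has positive real part on this disc, then $r^{\cS}(\sigma)\ge\log(1/\rho)$.
\end{enumerate}
\end{lemma}

For $\theta>0$, replacing $X$ by $1-\theta(1-X)$ changes $X(1)$ but leaves $H$ unchanged.
One method can therefore satisfy the criterion at two moduli.

\begin{lemma}[Two positive real functions]\label{lem:pr}
For $0\le x\le y<1$ and $|\nu|\le1$, the functions
\[
U_{x,y}(\zeta):=\frac{(1-\zeta)(1-x\zeta)}{1-y\zeta^2},\qquad V_\nu(\zeta):=\frac{1-2\nu\zeta+\zeta^2}{1-\zeta^2}
\]
have positive real part on $|\zeta|<1$.
\end{lemma}

\begin{theorem}[Half of the triple momentum exponent at both moduli]\label{thm:smooth}
For all $0<\sigma_1<\sigma_2<1$ there is a stationary method, with $H$ rational of degree at most three, such that
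\[
r^{\cS}(\sigma_i)\ge\frac12\log\frac1{1-\sqrt{\sigma_i}}\qquad(i=1,2).
\]
\end{theorem}
\begin{proof}
Define $\alpha,\rho\in(0,1)$ by $\alpha^2=1-\sqrt{\sigma_1}$ and $\rho^2=1-\sqrt{\sigma_2}$. These are the two required contraction factors.

If $\rho\ge\alpha^2$, we take $X=(1-\alpha^4\zeta)V_1(\alpha^2\zeta)$, which is the triple momentum method.
Here $X(1)=\sigma_1$, and Lemma \ref{lem:design}(ii) gives the factor $\alpha^2\le\min\{\alpha,\rho\}$ on $\cS_{\sigma_1}\supset\cS_{\sigma_2}$.

Now let $\rho<\alpha^2$. Define $\gamma$ by the linear equation
\begin{equation}\label{eq:gamma}
\frac{\alpha^3\gamma}{\rho^4}=1+\frac{(\alpha^2-\rho^2)(\alpha-\rho^2)}{\rho^4(1-\rho^2)}\,(\rho^2-\gamma).
\end{equation}
Comparing both sides at $0$ and at $\rho^2$ shows that $\gamma\in(0,\rho^2)$.
Hence $\theta:=\rho^4/(\alpha^3\gamma)\in(0,1)$ and $\gamma>\rho^4$. Put
\[
X_1(\zeta):=\frac{(1-\alpha^2\zeta)(1-\alpha\zeta)(1-\gamma\zeta)}{1-\rho^2\zeta^2},\qquad X_2:=1-\theta(1-X_1),\qquad s_i:=X_i(1).
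\]
Both functions define the same method $H=(1-X_1)/(X_1-s_1)$.

\emph{The first modulus.}
We have $X_1(\zeta)/(1-\alpha^2\zeta)=U_{\gamma/\alpha,\,\rho^2/\alpha^2}(\alpha\zeta)$.
Lemmas \ref{lem:design}(ii) and \ref{lem:pr} give the factor $\alpha$ on $\cS_{s_1}$.
This class contains $\cS_{\sigma_1}$, because $\gamma>\rho^4$ implies
\[
0<s_1\le(1-\alpha^2)(1-\alpha)(1+\rho^2)\le(1-\alpha^2)^2=\sigma_1.
\]

\emph{The second modulus.}
The cubic $(1-\rho^2\zeta^2)X_2(\zeta)$ has constant term $1$ and leading coefficient $-\rho^4$.
Equation \eqref{eq:gamma} says that it vanishes at $\rho^{-2}$.
Hence $X_2(\zeta)=(1-\rho^2\zeta)V_\nu(\rho\zeta)$ for some real $\nu$.
Evaluating the cubic at $\pm1/\rho$ gives
\[
2(1\mp\rho)(1\mp\nu)=\theta\,(1\mp\alpha^2/\rho)(1\mp\alpha/\rho)(1\mp\gamma/\rho)>0,
\]
since $\gamma<\rho<\alpha^2$. Thus $|\nu|<1$, and the same two lemmas give the factor $\rho$ on $\cS_{s_2}$.

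It remains to show $s_2\le\sigma_2$. From $\rho^2<\alpha^2<\alpha$ we get
\[
\frac{X_1'(1)}{s_1}=\frac{2\rho^2}{1-\rho^2}-\frac{\alpha^2}{1-\alpha^2}-\frac\alpha{1-\alpha}-\frac\gamma{1-\gamma}<0.
\]
So $X_2'(1)<0$. Using $s_2=1-2\nu\rho+\rho^2$, we compute
\[
\frac{X_2'(1)}{s_2}=\frac1{1-\rho^2}-\frac{1-\rho^2}{s_2}.
\]
Therefore $s_2<(1-\rho^2)^2=\sigma_2$.
\end{proof}

On quadratics the optimal exponent for a known modulus is $\log(1/q(\sigma))$. In this case we can show that the factor of two is necessary.

\begin{theorem}[The fraction $1/2$ is sharp on quadratics]\label{thm:quad}
\leavevmode
\begin{enumerate}
\item For all $0<\sigma_1<\sigma_2<1$ there is a stationary method with $r^{\cQ}(\sigma_i)\ge\frac12\log(1/q(\sigma_i))$ for $i=1,2$.
\item Fix $\sigma_2\in(0,1)$ and $\kappa>1/2$. There is $A=A(\sigma_2,\kappa)$ such that every stationary method with $r^{\cQ}(\sigma_2)\ge\kappa\log(1/q(\sigma_2))$ satisfies $r^{\cQ}(\sigma_1)\le A\sigma_1$ for all $\sigma_1\le1/2$.
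\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $\nu:=\sqrt{(1-\sigma_2)/(1-\sigma_1)}$ and define $w\in(0,1)$ by $\nu=2w/(1+w^2)$.
Let $U:=U_{w^2,w^2}$.
With $z=w\zeta$ we have $\nu U(\zeta)=(\nu(1+z^2)-2z)/(1-z^2)$, and so
\[
V_\nu(w\zeta)^2=1-\nu^2\big(1-U(\zeta)^2\big).
\]
Since $U(0)=1$ and $U(1)=0$, there is $\rho_1\in(0,1)$ with $U(\rho_1)=\sqrt{\sigma_1}$.
Put $\rho_2:=w\rho_1$. The identity gives $V_\nu(\rho_2)=\sqrt{\sigma_2}$.
It also shows that $X_1=U(\rho_1\zeta)^2$ and $X_2=V_\nu(\rho_2\zeta)^2$ define the same method.
By Lemmas \ref{lem:design}(i) and \ref{lem:pr}, this method has $r^{\cQ}(\sigma_i)\ge\log(1/\rho_i)$.

The required bound $\rho_i^2\le q(\sigma_i)$ is equivalent to $\sqrt{\sigma_i}\le(1-\rho_i^2)/(1+\rho_i^2)$.
For $i=1$, clearing denominators reduces it to $\rho_1^2\le\rho_1$.
For $i=2$ it reduces to $2\rho_2/(1+\rho_2^2)\le\nu$, which holds because $\rho_2<w$.

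(ii) Write $q=q(\sigma_2)$ and $\rho=q^\kappa$, so that $\rho^2<q$.
Lemma \ref{lem:omit} at $\sigma_2$ lets us write $W(\zeta)=\rho\zeta\,\psi(\rho\zeta)$, where $\psi$ is holomorphic on the unit disc, $|\psi|\le1$ and $\psi(\rho)=q/\rho$.
The Schwarz--Pick inequality gives
\[
|W'(1)|\ge q-\rho^2\,\frac{1-q^2/\rho^2}{1-\rho^2}=\frac{(1+q)(q-\rho^2)}{1-\rho^2}>0.
\]
By \eqref{eq:W}, $a_0=\frac14(1-\sigma_2)(q^{-2}-1)|W'(1)|$.
Thus $a_0$ has a positive lower bound that depends only on $\sigma_2$ and $\kappa$.
Lemma \ref{lem:size}(iii) completes the proof.
\end{proof}

\section{Conclusion and Future Works}

Up to absolute constants and for $\sigma\le1/2$, the profiles $\Phi_{a,\omega}$ describe everything that a stationary method can guarantee.
Memory beyond Nesterov's single momentum term improves at most constants when the modulus is known.
When the modulus is uncertain, one more vector gives a second, freely chosen accelerated modulus.
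All further memory gives only a logarithm.

Three questions remain open.
We do not know whether the fraction $1/2$ in Theorem \ref{thm:smooth} is optimal.
Our composite bounds use growth around a unique minimizer, and we have not treated general solution sets.
Finally, methods with periodic coefficients lie between stationary methods and scheduled restarts. It would be useful to know how the number of accelerated moduli grows with the period.

\appendix
\section{Auxiliary Results for Section \ref{sec:constants}}\label{app}

\subsection{Proof of Lemma \ref{lem:design}}
\begin{proof}
The function $(X-\sigma)/(1-\zeta)$ is holomorphic on $|\zeta|<1/\rho$.

(i) By \eqref{eq:Y},
\[
Y_\lambda=\frac{X-\sigma}{1-\zeta}\cdot\frac1{(1-\lambda)X+\lambda-\sigma}.
\]
For $\lambda\in[\sigma,1]$ the last denominator does not vanish on the disc. So $Y_\lambda$ has radius of convergence at least $1/\rho$.

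(ii) Let $u_k,w_k$ be as in Fact \ref{fact:iqc}, and identify sequences with their generating series.
Put $z:=(1-\rho^2\zeta)w$ and $\Pi:=X/(1-\rho^2\zeta)$.
Definition \ref{def:method} gives
\[
u+\Pi z=u+Xw=\frac{X-\sigma}{1-\zeta}\,(y_0-\bar x)=:b.
\]
Fix $\hat\rho\in(\rho,1)$. Write $\ip uz_n:=\sum_{k\le n}\hat\rho^{-2k}\ip{u_k}{z_k}$, with associated seminorm $\norm\cdot_n$.
By compactness, $\re\Pi\ge\varepsilon>0$ on $|\zeta|\le1/\hat\rho$. Then
\[
\varepsilon\norm z_n^2\underset{(1)}\le\ip{\Pi z}z_n=\ip bz_n-\ip uz_n\underset{(2)}\le\norm b_n\norm z_n.
\]
At (1) we applied Parseval's identity to $z$ truncated after index $n$. The truncation does not change the coefficients of $\Pi z$ up to index $n$.
At (2) we used Fact \ref{fact:iqc}.

Since $\norm b_n$ is bounded in $n$, so is $\norm z_n$.
The same follows for $w=z/(1-\rho^2\zeta)$ and $u=b-\Pi z$.
As $(1-\sigma)(y_k-\bar x)=u_k+w_k$, we obtain $\norm{y_k-\bar x}=O(\hat\rho^k)\norm{y_0-\bar x}$, with a constant independent of $f$ and $d$.
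We let $\hat\rho\downarrow\rho$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pr}}
\begin{proof}
For $\zeta=\ee^{\mathrm i\vartheta}$, expanding the product gives
\[
|1-y\zeta^2|^2\re U_{x,y}(\zeta)=(1+x)(1-y)(1-\cos\vartheta)+(y-x)(1-\cos2\vartheta)\ge0.
\]
Since $U_{x,y}(0)=1$, the minimum principle proves the first claim.
The second follows from
\[
V_\nu(\zeta)=\frac{1-\nu}2\cdot\frac{1+\zeta}{1-\zeta}+\frac{1+\nu}2\cdot\frac{1-\zeta}{1+\zeta}.\qedhere
\]
\end{proof}

\end{document}
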